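# Exact recovery and linear convergence of the averaging block nonlinear Bregman–Kaczmarz method with a nonsmooth penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence rate of the averaging block nonlinear Bregman–Kaczmarz method requires a smooth penalty and Jacobians of full column rank, so it does not apply to sparse recovery. Both restrictions are removed in this paper. If the signal is a sufficiently sharp minimizer of the linearized problem, the method converges to that signal at an explicit linear rate, for every tangential cone constant $\eta<1$ and also for underdetermined systems. For stepsize parameters $\alpha\le1$, the required sharpness is optimal within a factor of two. With no condition on the rank or kernel of the Jacobian, the method still converges linearly to some solution. A third theorem needs hypotheses on sparse vectors only and applies to underdetermined Gaussian quadratic systems.

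## 1 Introduction

Let $F=(F_1,\dots,F_m)^T$ be a differentiable map of $n$ variables, and suppose that a sparse signal $\hat x$ is to be recovered from the equations
$$F(x)=0. \tag{1.1}$$
In nonlinear compressed sensing [12] there are usually far fewer equations than unknowns. The signal is then singled out through the problem
$$\min_{x\in\mathbb R^n}\varphi(x)\quad\text{s.t.}\quad F(x)=0, \tag{1.2}$$
where the standard penalty is
$$\varphi(x)=\lambda\|x\|_1+\tfrac12\|x\|_2^2,\qquad\lambda>0. \tag{1.3}$$

The nonlinear Kaczmarz method [2] projects onto one linearized equation at a time. Gower, Lorenz and Winkler [3] replaced the orthogonal projection by a Bregman projection. Xiao, Gao and Yin [1] averaged such steps over a greedily chosen block and gave a linear rate for the resulting averaging block nonlinear Bregman–Kaczmarz (ABNBK) method. Column-block and double-block variants followed in [4, 5]. Under the tangential cone condition, the linear rates in [1, 3, 4, 5] all need a Lipschitz gradient of $\varphi$ and a Jacobian of full column rank. The first requirement excludes (1.3), and the second excludes $m<n$.

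For linear equations, linear rates with (1.3) are due to Lai and Yin [6] and to Schöpfer and Lorenz [7]. They identify the limit by using that the dual iterates stay in the row space of a fixed matrix, which fails for nonlinear equations. For nonlinear equations and nonsmooth penalties, Jin and Wang [9] proved convergence of a Landweber–Kaczmarz method for $\eta<1$, without a rate. As in [10], they identify the limit only under the extra condition $\ker F'(\hat x)\subset\ker F'(x)$. Sublinear rates under source conditions are given in [11].

In this paper, three results are proved for the ABNBK method with a nonsmooth penalty.

- Theorem 3.1, the main result, gives convergence to $\hat x$ itself, with an explicit linear rate from the first step. Full column rank and the kernel inclusion are replaced by one inequality at $\hat x$. The key is that the cone condition limits how far the dual iterates can drift from the row space of $F'(\hat x)$.
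- Theorem 3.2 drops that inequality. The method then converges linearly to some solution, with an eventual contraction factor that does not involve $\lambda$.
- Theorem 3.3 shows that, under conditions imposed on sparse vectors only, all iterates are sparse and the rate is governed by a restricted condition number.

Section 2 recalls the method and its known rate. Section 3 contains the convergence analysis. Section 4 shows that the threshold in Theorem 3.1 is nearly optimal and treats two classes of random systems. Section 5 concludes.

## 2 The averaging block nonlinear Bregman–Kaczmarz method

Write $\|\cdot\|$ for the Euclidean norm. Throughout,
$$\varphi=\psi+\lambda\|\cdot\|_1,\qquad\lambda\ge0, \tag{2.1}$$
where $\psi$ is $\sigma$-strongly convex and $\nabla\psi$ is $M$-Lipschitz. The case $\lambda=0$ is the setting of [1], and (1.3) has $\sigma=M=1$. The conjugate $\varphi^*$ has a $1/\sigma$-Lipschitz gradient. For (1.3), $\varphi^*=\frac12\|S_\lambda(\cdot)\|^2$ and $\nabla\varphi^*=S_\lambda$, the soft shrinkage operator.

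**Definition 2.1.** For $x^*\in\partial\varphi(x)$, the Bregman distance is
$$D_\varphi^{x^*}(x,z)=\varphi(z)-\varphi(x)-\langle x^*,z-x\rangle=\varphi^*(x^*)-\langle x^*,z\rangle+\varphi(z). \tag{2.2}$$
It is at least $\frac\sigma2\|x-z\|^2$.

**Definition 2.2.** The map $F$ satisfies the tangential cone condition on a set $B$ with constant $\eta$ if, for all $x,y\in B$ and all $i$,
$$|F_i(x)-F_i(y)-\langle\nabla F_i(x),x-y\rangle|\le\eta|F_i(x)-F_i(y)|. \tag{2.3}$$

For $\theta\in(0,1]$, the greedy block at $x$ is
$$I(x)=\{i:|F_i(x)|^2\ge\theta\|F(x)\|_\infty^2\}. \tag{2.4}$$

**Algorithm 1** (ABNBK [1]). Choose $x_0^*$ and $\alpha>0$, and put $x_0=\nabla\varphi^*(x_0^*)$. For $k=0,1,\dots$, as long as $F(x_k)\ne0$:

1. Set $I_k=I(x_k)$, $r_k=\|F_{I_k}(x_k)\|$ and $g_k=F'_{I_k}(x_k)^TF_{I_k}(x_k)$.
2. Set $t_k=\sigma\alpha/\Lambda_k^2$, where
$$\|g_k\|/r_k\le\Lambda_k\le\|F'_{I_k}(x_k)\|_F. \tag{2.5}$$
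3. Set $x_{k+1}^*=x_k^*-t_kg_k$ and $x_{k+1}=\nabla\varphi^*(x_{k+1}^*)$.

The constant stepsize of [1] takes for $\Lambda_k$ the spectral or Frobenius norm of $F'_{I_k}(x_k)$. The adaptive stepsize takes $\Lambda_k=\|g_k\|/r_k$. Both are treated together here. If the algorithm stops, its last iterate is regarded as its limit.

Fix a solution $\hat x$. Let $s$ be its number of nonzero entries and $a$ their smallest modulus (for $\hat x=0$, read $s=1$ and $a=\infty$). Put
$$D_k(z)=D_\varphi^{x_k^*}(x_k,z),\qquad D_k=D_k(\hat x),\qquad e_k=\|x_k-\hat x\|.$$
Let $B$ be the closed ball about $\hat x$ of a positive radius $\rho\ge\sqrt{2D_0/\sigma}$, so that $D_k\le D_0$ implies $x_k\in B$. Assume that $F$ is continuously differentiable near $B$, and let $L=\max_{i,\,x\in B}\|\nabla F_i(x)\|$.

The result to be improved is the following.

**Theorem 2.1** ([1, Theorems 3.1 and 3.2]). *Let $\lambda=0$, let (2.3) hold with $\eta<\frac12$, and let $\alpha<2(1-\eta)$. If $F'_{I_k}(x_k)$ has full column rank, then*
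$$D_{k+1}\le\Big(1-\frac{\sigma(2(1-\eta)\alpha-\alpha^2)}{M(1+\eta)^2\kappa^2(F'_{I_k}(x_k))}\Big)D_k, \tag{2.6}$$
*where $\kappa$ is the spectral or Frobenius condition number, according to the stepsize.*

The factor $(1+\eta)^2$ is the one that the argument in [1] yields. The rank condition on the block is implicit there and cannot be omitted. For instance, let $F(x)=x$ on $\mathbb R^2$, $\varphi=\frac12\|\cdot\|^2$, $\theta=\alpha=1$ and $x_0=(2,1)$. Then (2.6) would give $x_1=0$, whereas $x_1=(0,1)$.

## 3 Convergence analysis

From now on,
$$0<\eta<1,\qquad \nu:=1-\eta-\alpha/2>0.$$
Three lemmas are needed first. Lemma 3.1 is the usual descent estimate [13, 9, 1].

**Lemma 3.1.** *If $z\in\mathbb R^n$ satisfies $\langle g_k,x_k-z\rangle\ge(1-\eta')r_k^2$, then*
$$D_{k+1}(z)\le D_k(z)-(1-\eta'-\alpha/2)\,t_kr_k^2.$$

*Proof.* By (2.2), $D_{k+1}(z)=D_k(z)-t_k\langle g_k,x_k-z\rangle+E_k$, where
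$$E_k=\varphi^*(x_{k+1}^*)-\varphi^*(x_k^*)+t_k\langle g_k,x_k\rangle. \tag{3.1}$$
The smoothness of $\varphi^*$ and (2.5) give $E_k\le t_k^2\|g_k\|^2/(2\sigma)\le\frac\alpha2t_kr_k^2$. ∎

The next lemma takes the place of smoothness of $\varphi$. The ratio $\lambda/a$ also appears in [6, 7].

**Lemma 3.2.** *It holds that*
$$D_k\le\tfrac M2e_k^2+2\lambda\min\{e_k^2/a,\ \sqrt s\,e_k\},$$
*and the last term may be omitted if $e_k<a$. If $D_k>0$, then $e_k^{-2}\le w(D_k)$ for the decreasing function*
$$w(D)=\frac MD+\min\Big\{\frac1{a^2},\ \frac{4\lambda}{aD},\ \frac{16\lambda^2s}{D^2}\Big\}. \tag{3.2}$$

*Proof.* Write $x_k^*=\nabla\psi(x_k)+\lambda p$ with $p\in\partial\|\cdot\|_1(x_k)$. Since $\langle p,x_k\rangle=\|x_k\|_1$, every $z$ satisfies
$$D_k(z)\le\tfrac M2\|x_k-z\|^2+\lambda\sum_j(|z_j|-p_jz_j). \tag{3.3}$$
Take $z=\hat x$. The $j$th summand vanishes unless $\hat x_j\neq0$ and $x_{k,j}\hat x_j\le0$. In that case it is at most $2|\hat x_j|$, and $a\le|\hat x_j|\le|x_{k,j}-\hat x_j|$. There are at most $s$ such indices, and none if $e_k<a$. This proves the first assertion.

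If $D_k\le Me_k^2$, then $e_k^{-2}\le M/D_k$. Otherwise $e_k\ge a$ and $D_k\le4\lambda\min\{e_k^2/a,\sqrt s\,e_k\}$, so $e_k^{-2}$ is bounded by the minimum in (3.2). ∎

**Lemma 3.3.** *Suppose that at every step*
$$D_{k+1}\le D_k-\nu t_kr_k^2\qquad\text{and}\qquad\Lambda_ke_k\le\kappa_kr_k. \tag{3.4}$$
*Let $M_k=M$ if $e_k<a$, and $M_k=M+4\lambda/a$ otherwise. Then*
$$D_{k+1}\le\Big(1-\frac{\sigma(2(1-\eta)\alpha-\alpha^2)}{M_k\kappa_k^2}\Big)D_k \tag{3.5}$$
*and*
$$\frac\sigma2e_k^2\le D_k\le D_0\exp\Big(\frac{4\lambda(2+\ln s)}{Ma}-\frac{\sigma\alpha\nu}{M}\sum_{j<k}\kappa_j^{-2}\Big). \tag{3.6}$$

*Proof.* By (3.4), $D_k-D_{k+1}\ge\sigma\alpha\nu e_k^2/\kappa_k^2$. Lemma 3.2 gives $e_k^2\ge2D_k/M_k$, and (3.5) follows. For (3.6) assume $D_k>0$. Since $w$ decreases,
$$\sigma\alpha\nu\sum_{j<k}\kappa_j^{-2}\le\sum_{j<k}(D_j-D_{j+1})w(D_j)\le\int_{D_k}^{D_0}w(D)\,dD.$$
The first term of $w$ contributes $M\ln(D_0/D_k)$. The minimum in (3.2) changes branch at $4\lambda a$ and $4\lambda as$, and its integral over $(0,\infty)$ is $\frac{4\lambda}a(1+\ln s+1)$. ∎

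If $\kappa_k\le\kappa$ for all $k$, then (3.6) gives $D_k\le\delta D_0$ as soon as
$$k\ge\frac{\kappa^2}{\sigma\alpha\nu}\Big(M\ln\frac1\delta+\frac{4\lambda}{a}(2+\ln s)\Big). \tag{3.7}$$
Thus nonsmoothness adds a number of steps that does not depend on the accuracy. A term of order $\lambda/a$ is necessary: for $F(x)=x-a$ on $\mathbb R$, the penalty (1.3) and $x_0^*=0$, one has $x_k=0$ for all $k\le\lambda/(\alpha a)$.

The main difficulty is the second inequality in (3.4). For an underdetermined system it cannot hold throughout $B$, so it has to be derived from properties of the iterates.

### 3.1 Exact recovery under a sharpness condition

Let $A=F'(\hat x)$ and $N=\ker A$, and let $\varphi'(\hat x;v)$ be the directional derivative. Define
$$\gamma=\min_{v\in N,\ \|v\|=1}\big(\varphi'(\hat x;v)-\langle x_0^*,v\rangle\big),\qquad\varepsilon=\frac{2}{2-\alpha}\cdot\frac{\eta D_0}{\rho}, \tag{3.8}$$
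with $\gamma=\infty$ if $N=\{0\}$. For $x_0^*=0$, the inequality $\gamma>0$ says that $\hat x$ is a sharp minimizer of $\varphi$ subject to the linearized equations. Conditions of this kind are standard for linear $\ell_1$ problems [14, 19].

Let $q_1,q_2$ be constants such that each $y\in\operatorname{range}(A)$ can be written as
$$y=Au,\qquad\|u\|_1\le q_1\|y\|_\infty,\qquad\|u\|\le q_2\|y\|_\infty. \tag{3.9}$$
This is a form of the quotient property [15]. One may always take $q_2=\sqrt m\,\|A^\dagger\|_2$ and $q_1=\sqrt n\,q_2$. If $\gamma>\varepsilon$, put
$$\tau=q_2\ \text{ if }N=\{0\},\qquad\tau=q_2+\max\Big\{\frac{Mq_2}\sigma,\ \frac{2\lambda q_1}{\gamma-\varepsilon}\Big\}\ \text{ otherwise}.$$
Only the following weak form of (2.3) is needed.

**Condition (C).** Whenever $x\in B$ satisfies $\|x-\hat x\|\le\tau\|A(x-\hat x)\|_\infty$, one has
$$\|A(x-\hat x)\|_\infty\le(1+\eta)\|F(x)\|_\infty \tag{C1}$$
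and, for all $i\in I(x)$ and all $v\in N$ with $\|v\|\le\rho$,
$$|F_i(x)-\langle\nabla F_i(x),x-\hat x-v\rangle|\le\eta|F_i(x)|. \tag{C2}$$

**Lemma 3.4.** *Condition (C) holds in each of the following cases:*

*(a) the tangential cone condition (2.3) holds on $B$;*

*(b) every $\nabla F_i$ is $\beta$-Lipschitz on $B$, and $2\beta\rho\tau\le\eta\sqrt\theta$.*

*Proof.* (a) Apply (2.3) with base point $\hat x$ to obtain
$$(1-\eta)|F_i(x)|\le|(A(x-\hat x))_i|\le(1+\eta)|F_i(x)|,\qquad x\in B. \tag{3.10}$$
This gives (C1). It also shows, as in [10], that the solutions in $B$ form the set $B\cap(\hat x+N)$. Hence (2.3) with $y=\hat x+v$ is (C2).

(b) Let $h=x-\hat x$ and $\xi=\beta\rho\tau\le\frac12$, so that $\beta\rho\|h\|\le\xi\|Ah\|_\infty$. Taylor's formula gives $\|F(x)-Ah\|_\infty\le\frac\xi2\|Ah\|_\infty$. Therefore
$$\|Ah\|_\infty\le\frac{\|F(x)\|_\infty}{1-\xi/2}\le\min\{1+\xi,\tfrac43\}\|F(x)\|_\infty,$$
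which implies (C1). Since $\langle\nabla F_i(\hat x),v\rangle=0$, the left side of (C2) is at most
$$\tfrac\beta2\|h\|^2+\beta\rho\|h\|\le\tfrac32\xi\|Ah\|_\infty\le2\xi\|F(x)\|_\infty\le\eta|F_i(x)|,$$
where the last step uses $i\in I(x)$. ∎

Case (b) allows curved solution sets, which (2.3) rules out.

**Theorem 3.1.** *Let $\varphi$ be as in (2.1), and let $0<\eta<1$, $0<\alpha<2(1-\eta)$ and $\theta\in(0,1]$. Suppose that $\gamma>\varepsilon$ and that Condition (C) holds. Then Algorithm 1, with constant or adaptive stepsize, converges to $\hat x$. The estimates (3.5) and (3.6) hold at every step with*
$$\kappa_k=\frac{(1+\eta)\tau\Lambda_k}{\sqrt{1+\theta(|I_k|-1)}}\le\frac{(1+\eta)\tau L}{\sqrt\theta}. \tag{3.11}$$

*Proof.* Let $\rho'=(2-\alpha)\rho/(2\eta)$. Then $\rho'>\rho$ and $\varepsilon=D_0/\rho'$. We prove by induction that
$$D_k(\hat x+v)\le D_0(\hat x+v)\qquad\text{for all }v\in N,\ \|v\|\le\rho'. \tag{3.12}$$
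The points $\hat x+v$ need not be solutions and need not lie in $B$. The case $k=0$ is trivial, so assume (3.12) for some $k$.

*Step 1: the drift of the dual iterate.* Taking $v=0$ shows that $x_k\in B$. By (2.2),
$$D_k(\hat x+v)-D_0(\hat x+v)=D_k-D_0-\langle x_k^*-x_0^*,v\rangle.$$
Since $D_k\ge0$, (3.12) gives $-\langle x_k^*-x_0^*,v\rangle\le D_0$ for all $v\in N$ with $\|v\|\le\rho'$. By symmetry and scaling,
$$\langle x_k^*-x_0^*,v\rangle\le\varepsilon\|v\|\qquad\text{for all }v\in N. \tag{3.13}$$

*Step 2: an error bound at $x_k$.* Let $h=x_k-\hat x$. We claim that
$$\|h\|\le\tau\|Ah\|_\infty. \tag{3.14}$$
Choose $u$ as in (3.9) for $y=Ah$, and put $v=h-u\in N$. If $v=0$, the claim is clear, so let $v\ne0$.

Write $x_k^*=\nabla\psi(x_k)+\lambda p$ with $p\in\partial\|\cdot\|_1(x_k)$. Let $\Delta$ be the directional derivative of $\|\cdot\|_1$ at $\hat x$, which is 1-Lipschitz in the $\ell_1$ norm. By convexity,
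$$\langle p,h\rangle\ge\|x_k\|_1-\|\hat x\|_1\ge\Delta(h)\ge\Delta(v)-\|u\|_1.$$
As $\|p\|_\infty\le1$, it follows that $\langle p,v\rangle\ge\Delta(v)-2\|u\|_1$. Passing from $\hat x$ to $\hat x+v$ and then to $x_k$ gives
$$\langle\nabla\psi(x_k),v\rangle\ge\langle\nabla\psi(\hat x),v\rangle+\sigma\|v\|^2-M\|u\|\|v\|.$$
Combining these two bounds with (3.8) and (3.13) yields
$$(\gamma-\varepsilon)\|v\|+\sigma\|v\|^2\le2\lambda\|u\|_1+M\|u\|\|v\|.$$
Hence $(\gamma-\varepsilon)\|v\|\le2\lambda\|u\|_1$ or $\sigma\|v\|\le M\|u\|$. In both cases (3.14) follows from $\|h\|\le\|u\|+\|v\|$ and (3.9).

*Step 3: the next iterate.* By (3.14), Condition (C) applies at $x_k$. If $F(x_k)=0$, then (C1) and (3.14) give $x_k=\hat x$. Otherwise let $i\in I_k$, and let $P_N$ be the orthogonal projection onto $N$. Maximizing (C2) over $v$ gives
$$|F_i(x_k)-\langle\nabla F_i(x_k),h\rangle|+\rho\|P_N\nabla F_i(x_k)\|\le\eta|F_i(x_k)|.$$
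In particular $\langle g_k,h\rangle\ge(1-\eta)r_k^2$. So $g_k\ne0$, the step is defined, and Lemma 3.1 gives the first inequality in (3.4).

Now multiply the last display by $\rho'/\rho>1$. For $v\in N$ with $\|v\|\le\rho'$ this shows that
$$|F_i(x_k)-\langle\nabla F_i(x_k),h-v\rangle|\le(1-\alpha/2)|F_i(x_k)|.$$
Thus Lemma 3.1 applies to $z=\hat x+v$ with $\eta'=1-\alpha/2$, and $D_{k+1}(\hat x+v)\le D_k(\hat x+v)$. The induction is complete.

*Step 4: the rate.* The block $I_k$ contains an index of maximal residual, so
$$r_k^2\ge\big(1+\theta(|I_k|-1)\big)\|F(x_k)\|_\infty^2. \tag{3.15}$$
Together with (C1) and (3.14), this is the second inequality in (3.4) with the stated $\kappa_k$. The upper bound in (3.11) follows from $\Lambda_k^2\le|I_k|L^2$ and $1+\theta(|I_k|-1)\ge\theta|I_k|$. Lemma 3.3 finishes the proof. ∎

**Remark 3.1.** The inequality $\gamma>\varepsilon$ is automatic if $F'(\hat x)$ has full column rank, and the blocks may then have any rank. If (2.3) holds on all of $\mathbb R^n$, then $\rho$ is arbitrary and $\gamma>0$ suffices. Theorem 2.1 is also retained. Under (2.3) one has $\|F'_{I_k}(x_k)(x_k-\hat x)\|\le(1+\eta)r_k$. For a block of full column rank, (3.4) therefore holds with $\kappa_k=(1+\eta)\kappa(F'_{I_k}(x_k))$, and (3.5) with $\lambda=0$ becomes (2.6).

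### 3.2 Linear convergence for an arbitrary Jacobian

Without sharpness the limit may differ from $\hat x$, but the convergence remains linear. The proof uses Hoffman's bound on the pieces of $\varphi$, an idea from the linear theory in [7].

A *sign cone* is a product of $n$ sets, each equal to $[0,\infty)$, $(-\infty,0]$ or $\{0\}$. There are finitely many of them. By Hoffman's theorem [16], there is therefore a constant $H$, depending only on $A$, with the following property. If $x$ and $y$ lie in a sign cone $C$, then some $z\in C$ satisfies $Az=Ay$ and $\|x-z\|\le H\|A(x-y)\|_\infty$.

**Theorem 3.2.** *Let $\varphi$ be as in (2.1). Suppose that (2.3) holds on $B$ with $\eta<1$, that $\rho>\sqrt{2D_0/\sigma}$, and that $0<\alpha<2(1-\eta)$. Then Algorithm 1 converges to a solution $\bar x$ of (1.1). For all sufficiently large $k$,*
$$D_{k+1}(\bar x)\le\Big(1-\frac{\sigma\theta(2(1-\eta)\alpha-\alpha^2)}{M(1+\eta)^2(1+\sqrt{M/\sigma})^2H^2L^2}\Big)D_k(\bar x).$$

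*Proof.* Assume that the algorithm does not stop. By (3.10), the solutions in $B$ form the set $Z=B\cap(\hat x+N)$. By induction, (2.3), Lemma 3.1 and (3.15) give $e_k\le\sqrt{2D_0/\sigma}$ and
$$D_{k+1}(z)\le D_k(z)-\frac{\sigma\alpha\nu\theta}{L^2}\|F(x_k)\|_\infty^2,\qquad z\in Z. \tag{3.16}$$
So $F(x_k)\to0$, and there is a cluster point $\bar x\in Z$ in the interior of $B$. The subgradients $x_k^*$ are bounded, so $D_k(\bar x)\to0$ along a subsequence. By (3.16) this holds for the whole sequence, and $x_k\to\bar x$.

Let $C_k$ be the smallest sign cone containing $x_k$. By (3.3),
$$D_k(z)\le\tfrac M2\|x_k-z\|^2,\qquad z\in C_k. \tag{3.17}$$
For large $k$ we have $\bar x\in C_k$. Hoffman's bound and (3.10) then provide $z_k\in C_k\cap(\hat x+N)$ with
$$\|x_k-z_k\|\le(1+\eta)H\|F(x_k)\|_\infty.$$
Since $z_k\to\bar x$, we have $z_k\in Z$ for large $k$. For $j\ge k$, (3.16) and (3.17) give
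$$\tfrac\sigma2\|x_j-z_k\|^2\le D_j(z_k)\le D_k(z_k)\le\tfrac M2\|x_k-z_k\|^2.$$
Letting $j\to\infty$ and using the triangle inequality yields
$$\|x_k-\bar x\|\le(1+\sqrt{M/\sigma})(1+\eta)H\|F(x_k)\|_\infty.$$
Insert this in (3.16) and apply (3.17), both with $z=\bar x$. ∎

### 3.3 Exact recovery under conditions on sparse vectors

In this subsection $\varphi$ is given by (1.3), $\hat x\neq0$, and
$$x_0^*=0,\qquad\lambda\ge\|\hat x\|/\sqrt s,\qquad\rho=\sqrt{2D_0}. \tag{3.18}$$
Let $R=\|\hat x\|/(a\sqrt s)\ge1$. Since $D_0=\varphi(\hat x)\le\frac32\lambda\sqrt s\|\hat x\|$, we have
$$D_0\le\tfrac32\lambda asR,\qquad D_0\le\tfrac32\lambda^2s,\qquad\rho\le\sqrt3\,\lambda\sqrt s. \tag{3.19}$$

Let $\|g\|_{(K)}$ be the largest Euclidean norm of a subvector of $g$ with at most $K$ entries. The blocks may now be chosen by any rule $x\mapsto I(x)$, and (2.5) is relaxed to
$$\|g_k\|_{(2K)}/r_k\le\Lambda_k\le\|F'_{I_k}(x_k)\|_F. \tag{3.20}$$
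Both stepsizes of [1] remain admissible. Equality on the left defines the *restricted adaptive stepsize*. A similar truncation of the Polyak stepsize is used for hard thresholding in [18].

**Theorem 3.3.** *Assume (3.18) and (3.20), and let $0<\mu\le\Gamma$. Suppose that every $K$-sparse $x\in B$ satisfies, with $I=I(x)$,*
$$\begin{gathered}\|F_I(x)-F'_I(x)(x-\hat x)\|\le\eta\|F_I(x)\|,\qquad\|F_I(x)\|\ge\mu\|x-\hat x\|,\\ \|F'_I(x)^TF_I(x)\|_{(K)}\le\Gamma\|F_I(x)\|,\end{gathered} \tag{3.21}$$
*where the integer $K$ obeys*
$$K\ge\Big(\frac{\Gamma}{\mu\nu}\Big)^2(14+4\ln R)^2\,s.$$
*Then all iterates are $K$-sparse, they converge to $\hat x$, and (3.5) and (3.6) hold with $\kappa_k=\Lambda_k/\mu$. For the restricted adaptive stepsize, $\kappa_k\le\sqrt2\,\Gamma/\mu$.*

Restricted conditions on the Jacobian were used for hard thresholding in [12], and sparsity of soft-thresholded iterates was proved for a homotopy method in [17]. Here sparsity follows from a bound on the length of the dual path, obtained by the integration argument familiar from Łojasiewicz inequalities.

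*Proof.* Suppose that $x_0,\dots,x_k$ are $K$-sparse and different from $\hat x$, and that $D_{j+1}\le D_j-\nu t_jr_j^2$ for $j<k$. This is true for $k=0$. These iterates lie in $B$, so (3.21) applies to them. For $j<k$, Lemma 3.2 gives
$$t_j\|g_j\|_{(K)}\le\Gamma t_jr_j\le\frac\Gamma\mu\,\frac{t_jr_j^2}{e_j}\le\frac\Gamma{\mu\nu}\int_{D_{j+1}}^{D_j}\sqrt{w(D)}\,dD.$$
By (3.2) and (3.19),
$$\int_0^{D_0}\sqrt w\le2\sqrt{D_0}+\int_0^{4\lambda as}\sqrt{\frac{4\lambda}{aD}}\,dD+\int_{4\lambda as}^{4\lambda asR}\frac{4\lambda\sqrt s}D\,dD\le(\sqrt6+8+4\ln R)\lambda\sqrt s.$$

Next consider step $k$. The vector $x_k-\hat x$ is $2K$-sparse, so
$$(1-\eta)r_k^2\le\langle g_k,x_k-\hat x\rangle\le\|g_k\|_{(2K)}e_k.$$
With (3.20), this gives
$$t_k\|g_k\|_{(K)}\le\frac{\alpha r_k^2}{\|g_k\|_{(2K)}}\le\frac{\alpha e_k}{1-\eta}\le2\rho\le2\sqrt3\,\lambda\sqrt s.$$
Add these bounds, using $\Gamma/(\mu\nu)\ge1$ and $\sqrt6+8+2\sqrt3<14$, to obtain
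$$\|x_{k+1}^*\|_{(K)}<\frac\Gamma{\mu\nu}(14+4\ln R)\lambda\sqrt s\le\lambda\sqrt K.$$
So fewer than $K$ entries of $x_{k+1}^*$ exceed $\lambda$ in modulus, and $x_{k+1}$ is $K$-sparse.

The function $\varphi^*$ is separable, and each summand has a 1-Lipschitz derivative. A coordinate outside the supports of $x_k$ and $x_{k+1}$ contributes zero to $E_k$ in (3.1). Therefore
$$E_k\le\tfrac12t_k^2\|g_k\|_{(2K)}^2\le\tfrac\alpha2t_kr_k^2.$$
The identity in the proof of Lemma 3.1 now gives $D_{k+1}\le D_k-\nu t_kr_k^2$, which closes the induction. Since $r_k\ge\mu e_k$, Lemma 3.3 applies with $\kappa_k=\Lambda_k/\mu$, and these numbers are bounded by (3.20). The last assertion follows from $\|g_k\|_{(2K)}\le\sqrt2\|g_k\|_{(K)}$. ∎

## 4 Examples

All examples use (1.3), $x_0^*=0$ and $\rho=\sqrt{2D_0}$. The letters $C$ and $c_0$ denote positive absolute constants whose values may change.

**Example 4.1** (the threshold in Theorem 3.1). Fix $\eta,\zeta\in(0,1)$ and $\alpha\le1$ with $0<\alpha<2(1-\eta)$. Let $m=1$, $n=2$ and $\hat x=(1,0)$, so that $D_0=\lambda+\frac12$. Put
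$$c=\frac\eta{2+\rho/\sqrt2},\qquad b=1-\zeta c,\qquad F(x)=(x_1+bx_2-1)\,e^{c\arctan x_1},$$
and let $\lambda$ be large. The solutions form the line $\hat x+N$, where $N$ is spanned by $(-b,1)$. For $z\in B$ on this line, $|z_1|\le1+\rho/\sqrt2$, and so
$$|F(x)-\langle\nabla F(x),x-z\rangle|=c\,\frac{|x_1-z_1|}{1+x_1^2}\,|F(x)|\le\eta|F(x)|.$$
Also $|A(x-\hat x)|\le e^{3\pi c/4}|F(x)|\le(1+\eta)|F(x)|$. Thus (C1) and (C2) hold for every $x$. Moreover,
$$\gamma=\frac{\zeta\lambda c-b}{\sqrt{1+b^2}}=(\zeta+o(1))\frac{\eta D_0}\rho\qquad(\lambda\to\infty).$$
In particular, $\hat x$ is the unique solution of (1.2).

We claim that nevertheless $x_{k,1}=0$ and $0\le x_{k,2}<1/b$ for all $k$. Suppose this holds up to index $k$. At such points $F\in[-1,0)$ and $\nabla F=(1+cF,b)$, so both dual coordinates increase. The second increases by less than $|F(x_k)|/b$, which gives $x_{k+1,2}<1/b$.

The ratio of the first increment to the second is $(1-c)/b$ while the second dual coordinate is at most $\lambda$. Afterwards it is at most $1/b$. Hence
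$$0\le x_{k+1,1}^*\le\frac{(1-c)\lambda}b+\frac1{b^2}\le\lambda.$$
The last inequality is equivalent to $\lambda b(1-\zeta)c\ge1$, which holds for large $\lambda$. This proves the claim, and $e_k\ge1$ for all $k$.

So recovery can fail with $\gamma$ arbitrarily close to $\eta D_0/\rho$, while Theorem 3.1 guarantees it above $\frac2{2-\alpha}\,\eta D_0/\rho$. The two thresholds differ by a factor of at most two and coincide as $\alpha\to0$.

The same order is necessary under the full condition (2.3). Take $c=\eta/(4\rho)$, $b=1-\zeta c$ and $F(x)=(x_1+bx_2-1)/(1-cx_1)$. Then
$$\langle\nabla F(x),x-y\rangle=(F(x)-F(y))\,\frac{1-cy_1}{1-cx_1},$$
so (2.3) holds on $B$. On the axis $x_1=0$, the formulas for $F$ and $\nabla F$ are as before. Recovery therefore fails with $\gamma=(\zeta+o(1))\eta D_0/(4\sqrt2\rho)$.

**Example 4.2** (Gaussian Jacobian, any $\theta$). Let $G$ be an $m\times n$ standard Gaussian matrix with rows $G_i$, and let $n\ge2m$. Put $s_*=m/\ln(en/m)$, and assume that $s_*\ge Cs$ with $C$ large enough. With probability at least $1-Ce^{-c_0m}$, the following standard facts hold [19, Chapters 9 and 11].

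1. All rows satisfy $\|G_i\|\le C\sqrt n$.
2. Every $u$ satisfies $\|u\|\le C(\|Gu\|/\sqrt m+\|u\|_1/\sqrt{s_*})$. This follows from the restricted isometry property of order $\lfloor c_0s_*\rfloor$.
3. Every $y$ equals $Gu$ for some $u$ with $\|u\|_1\le C\sqrt{s_*}\,\|y\|/\sqrt m$. This is the $\ell_1$ quotient property [15].

On this event, let $\hat x\neq0$ have $s$ nonzero entries and let $\lambda\ge\|\hat x\|/\sqrt s$. Let $F$ be any map with $F(\hat x)=0$ and $F'(\hat x)=G$ that satisfies (2.3) on $B$. One such family, whose Jacobian kernels generally vary with $x$, is
$$F_i(x)=\frac{\langle G_i,x-\hat x\rangle}{1+\langle d_i,x-\hat x\rangle},\qquad\|d_i\|\le\frac\eta{3\rho}.$$

Facts 2 and 3 give $q_1\le C\sqrt{s_*}$ and $q_2\le C$. For a unit vector $v\in N$, fact 2 gives $\|v\|_1\ge c_0\sqrt{s_*}$, and therefore
$$\varphi'(\hat x;v)\ge\lambda(\|v\|_1-2\sqrt s)-\|\hat x\|\ge\lambda(c_0\sqrt{s_*}-3\sqrt s).$$
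By (3.19), $\varepsilon<D_0/\rho=\rho/2\le\lambda\sqrt s$. Hence $\gamma-\varepsilon\ge\frac12c_0\lambda\sqrt{s_*}$ and $\tau\le C$.

By (2.3) and (3.10), $|\langle\nabla F_i(x),y-x\rangle|\le4\rho\|G_i\|/(1-\eta)$ for $x,y\in B$. It follows that $L\le C\sqrt n/(1-\eta)$. By Theorem 3.1 and (3.7), the method recovers $\hat x$, and $D_k\le\delta D_0$ after
$$\frac{Cn}{\theta\alpha\nu(1-\eta)^2}\Big(\ln\frac1\delta+\frac\lambda a\ln(es)\Big)$$
steps. For comparison, the explicit rates for linear systems in [6, 7] involve the least nonzero singular value over all column submatrices. For Gaussian matrices with a fixed ratio $n/m>1$, that quantity is exponentially small in $m$ [8].

**Example 4.3** (Gaussian quadratic systems). The first test problem in [1] is
$$F_i(x)=\tfrac12\langle x,A^{(i)}x\rangle+\langle b^{(i)},x\rangle+c^{(i)},$$
where all entries of $A^{(i)}$ and $b^{(i)}$ are independent standard Gaussians, and $c^{(i)}$ is chosen so that $F(\hat x)=0$. For $n\ge2$, condition (2.3) fails almost surely, because (3.10) would force each $F_i$ to vanish on a piece of a hyperplane.

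Assume (3.18) and $\alpha=1$, and let the block rule satisfy $\|F_{I(x)}(x)\|\ge\omega\|F(x)\|$ for some $\omega\in(0,1]$. The rule (2.4) has $\omega^2\ge1/(1+\theta m)$, and the choice of the $\lceil\omega^2m\rceil$ largest residuals also qualifies. Suppose that
$$\lambda\sqrt s\le\frac\omega{144},\qquad m\ge C\omega^{-2}s\,\ln^2(eR)\ln\frac{en}s.$$
We verify (3.21) for $K=\lceil(48/\omega)^2(14+4\ln R)^2s\rceil$.

Let $G$ have the rows $b^{(i)}$, and put $T(x,d)_i=\frac12(\langle x,A^{(i)}d\rangle+\langle d,A^{(i)}x\rangle)$. With probability at least $1-Ce^{-c_0m}$, all $2K$-sparse $x$ and $d$ satisfy
$$\tfrac12\sqrt m\|d\|\le\|Gd\|\le\tfrac32\sqrt m\|d\|,\qquad\|T(x,d)\|\le12\sqrt m\,\|x\|\|d\|.$$
The first bound is the restricted isometry property [19, Chapter 9].

For the second, take $\frac14$-nets of the unit sphere of $\mathbb R^m$ and of the unit spheres of all coordinate subspaces of dimension $\min\{2K,n\}$. There are at most $e^{3m}$ triples $(u,x,d)$ of net points. For each, $\langle u,T(x,d)\rangle$ is a centered Gaussian of variance at most one. All these values are at most $3\sqrt m$, except with probability $e^{-3m/2}$. By trilinearity, the supremum is at most four times the maximum over the nets.

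Let $x\in B$ be $K$-sparse and let $h=x-\hat x$. By (3.19), $\|h\|\le\omega/72$ and $\|x\|,\|\hat x\|\le1/48$. The identities
$$F(x)=Gh+T\big(\tfrac{x+\hat x}2,h\big),\qquad F'(x)d=Gd+T(x,d),\qquad F(x)-F'(x)h=-\tfrac12T(h,h)$$
give $\|F(x)\|\ge\frac14\sqrt m\|h\|$ and $\|F'(x)d\|\le2\sqrt m\|d\|$ for $K$-sparse $d$. They also give
$$\|F(x)-F'(x)h\|\le6\sqrt m\|h\|^2\le\tfrac\omega3\|F(x)\|\le\tfrac13\|F_{I(x)}(x)\|.$$
So (3.21) holds with $\eta=\frac13$, $\mu=\omega\sqrt m/4$ and $\Gamma=2\sqrt m$, and $\Gamma/(\mu\nu)=48/\omega$.

By Theorem 3.3, both stepsizes of [1] recover $\hat x$ at a linear rate. With the restricted adaptive stepsize and $\lambda=\|\hat x\|/\sqrt s$, the bound $D_k\le\delta D_0$ is reached after
$$C\omega^{-2}\big(\ln(1/\delta)+R\ln(es)\big)$$
steps. For fixed $\omega$, this number is independent of $m$ and $n$.

## 5 Conclusions

The linear convergence theory of the ABNBK method has been extended to the nonsmooth penalty for which the method was designed, to underdetermined systems, and to every cone constant $\eta<1$. A sharpness condition at the signal, optimal within a factor of two for $\alpha\le1$, ensures that the limit is the signal itself. The nonsmooth term adds to the iteration bound only an amount that is independent of the accuracy.

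The results concern exact data. For quadratic systems, Example 4.3 requires a signal norm below a dimension-free constant and blocks that carry a fixed share of the residual. The larger signals used in the experiments of [1] are not covered.
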